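# Generic exactness and optimal bounds in the implicit multifunction theorem for Studniarski's derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the solution map of $0\in G(x)+Ap+r(p,x)$, where the remainder $r$ is continuously differentiable in the parameter $p$ only. We first find the best upper estimate of its Studniarski derivative in terms of $G$ and $A$. For a continuous single-valued $G$ and separable spaces, this estimate is exact for a generic remainder whenever the number of equations is finite and does not exceed the number of unknowns and parameters together. Then, for such a $G$ in Banach spaces, we find the best lower estimate. This gives a necessary and sufficient condition for the formula of Anh and Khanh to be an equality for all remainders.

**Keywords:** Studniarski's derivatives, implicit multifunction theorems, sensitivity analysis, Baire category, removable zeros, Hölder calmness

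## 1. Introduction

The derivative considered here is the set-valued version of the one in Studniarski (1986). For a set-valued map $F$ between normed spaces, $y_0\in F(x_0)$, and a real number $m>0$, it is given by

$$D^mF(x_0,y_0)(u):=\{v:\ \exists t_n\to0^+,\ \exists (u_n,v_n)\to(u,v),\ \forall n,\ y_0+t_n^mv_n\in F(x_0+t_nu_n)\}.$$

Let $S(p)$ be the solution set of $M(p,x)=0$, where $M(0,0)=0$ and the partial derivative $M_p$ is continuous near the origin. Let $H$ be the inverse of $M(0,\cdot)$. The implicit multifunction theorem of Anh and Khanh (2014, Theorem 4.3) asserts that

$$D^mS(0,0)(q)\subset D^mH(0,0)(-M_p(0,0)q),\tag{1.1}$$

provided that $M$ has values in a finite dimensional space and an auxiliary hypothesis of calmness or compactness type holds. Equality is obtained there under their condition (4.7), an inclusion involving derivatives of three maps built from $M$.

For $m=1$, formulas of this kind were studied in King and Rockafellar (1992) and Klatte and Kummer (2001). In finite dimensions and for $m=1$, equality is known when $M_p(0,0)$ is onto (Dontchev and Rockafellar, 2001), and when $M$ is metrically subregular in the relevant directions (Gfrerer and Outrata, 2016, Proposition 4.1; see also Ngai et al., 2017). For general orders, Kruger et al. (2022) characterized Hölder isolated calmness by Studniarski's derivatives, and Roubal (2026) gave sufficient conditions for higher-order covering by degenerate generalized equations.

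In this paper we fix the data $M(0,\cdot)$ and $M_p(0,0)$ on the right-hand side of (1.1) and let the remainder vary. Under the standing assumptions below, we obtain three results.

First, (1.1) needs no auxiliary hypothesis and can be sharpened at $q=0$. The sharpened estimate is the best possible (Proposition 2.1).

Second, this estimate is an equality for a generic remainder, with no qualification condition (Theorem 3.1). Here the spaces are separable and the target is finite dimensional. The theorem covers continuous systems with no more equations than unknowns and parameters together, as well as finite dimensional variational inequalities. The dimension condition is sharp. Moreover, for continuous finite dimensional systems with $M_p(0,0)$ not onto, directional subregularity generically fails in all the relevant directions with $q\neq0$ (Proposition 3.1). So the known conditions do not yield this result.

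Third, for a continuous $M(0,\cdot)$, we determine the points which belong to the derivative for every remainder (Theorem 3.2). No differentiability in $x$ is required. Theorem 3.3 deals with the sets between the two estimates. When the estimates differ, our results do not decide equality for one prescribed remainder.

Several ideas are borrowed. Category arguments for essential solutions go back to Fort (1950). The link between stability of solutions and the index or extension problems is found in O'Neill (1953), Franek and Krčál (2015), and Coffman and Lebl (2019). Lemma 3.2 is a Lyapunov–Schmidt reduction carried out by the iteration of Graves (1950). The topological criteria just cited concern merely continuous perturbations, for which the answer is different (Example 4.1).

Throughout, $P,X,Z$ are real normed spaces, and **either $\dim Z<+\infty$, or $P$ and $Z$ are Banach spaces**. Products carry the maximum norm, and $B_Z$ is the closed unit ball of $Z$. We fix $m>0$, open balls $U\subset P$ and $V\subset X$ centered at the origins, a map $G:V\to2^Z$ with $0\in G(0)$, and a bounded linear map $A:P\to Z$.

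DEFINITION 1.1 A *remainder* is a map $r:U\times V\to Z$ such that $r(0,\cdot)=0$, the partial Fréchet derivative $r_p$ is bounded and continuous on $U\times V$, and $r_p(0,0)=0$. The remainders form a Banach space $\mathcal R$ with the norm $\|r\|:=\sup\|r_p\|$. A property holds for a *generic* $r$ if it holds on a countable intersection of dense open subsets of $\mathcal R$.

Since $r(p,x)=\int_0^1r_p(sp,x)p\,ds$, every remainder is continuous and is $o(\|p\|)$ as $(p,x)\to0$. We put

$$M_r(p,x):=G(x)+Ap+r(p,x),\qquad S_r(p):=\{x\in V:0\in M_r(p,x)\},\qquad H:=G^{-1}.$$

Each $M$ in (1.1) has this form near the origin. We omit the base point $(0,0)$ in the derivatives, so that (1.1) reads $D^mS_r(q)\subset D^mH(-Aq)$. With the open sets

$$W_\delta(q,u):=\{(tq',t^mu'):0<t<\delta,\ \|q'-q\|<\delta,\ \|u'-u\|<\delta\},$$

one has $u\in D^mS_r(q)$ if and only if $\operatorname{gr}S_r$ meets every $W_\delta(q,u)$. In particular, $\operatorname{gr}D^mS_r$ is closed.

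We also fix a smooth nondecreasing function $\chi$ on $\mathbb R$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,+\infty)$, and set $c:=\max\chi'$. For $a\in P\setminus\{0\}$, choose $\ell_a\in P^*$ of norm one with $\ell_a(a)=\|a\|$, and let $\chi_a(p):=\chi(\ell_a(p)/\|a\|)$. Then

$$\chi_a(p)=0\ \text{ if }\|p\|\le\tfrac14\|a\|,\qquad \chi_a(p)=1\ \text{ if }\|p-a\|\le\tfrac12\|a\|,\qquad\|\chi_a'\|\le c/\|a\|.\tag{1.2}$$

## 2. Upper and lower estimates

The following two sets depend on $G$ and $A$ but not on $r$.

DEFINITION 2.1 Let $q\in P$.

(i) $T^m(q)$ is the set of $u\in X$ for which there are $t_n\to0^+$, $\varepsilon_n\to0^+$, $(q_n,u_n)\to(q,u)$, and $w_n\in G(t_n^mu_n)$ with

$$\|w_n+t_nAq_n\|\le\varepsilon_nt_n\|q_n\|.\tag{2.1}$$

(ii) For $u\in X$ and $\delta>0$, let

$$\Omega_\delta(q,u):=\{(t,x,w)\in(0,\delta)\times\operatorname{gr}G:\ \|x-t^mu\|<\delta t^m,\ \|w+tAq\|<\delta t\}.$$

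The point $u$ is *removable* for $q$ if, for some $\delta>0$, there is a continuous map $f:\Omega_\delta(q,u)\to Z\setminus\operatorname{Im}A$ such that

$$\|f(t,x,w)-w\|\le\varepsilon(t)\,(t\|q\|+\|w\|),\quad\text{where }\varepsilon(t)\to0\text{ as }t\to0^+.\tag{2.2}$$

The empty map is allowed. $E^m(q)$ is the set of points which are not removable for $q$.

Thus, removability means that the values of $G$ can be pushed continuously off the subspace $\operatorname{Im}A$. For $q\ne0$, (2.2) just says that $f-w=o(t)$ uniformly. When $G$ is single-valued and continuous, we drop $w=G(x)$ and view $\Omega_\delta(q,u)$ as an open subset of $(0,+\infty)\times V$.

PROPOSITION 2.1 (best upper estimate) *For all $q\in P$,*

$$\bigcup_{r\in\mathcal R}D^mS_r(q)=T^m(q)\subset D^mH(-Aq).$$

*If $q\neq0$, the last inclusion is an equality.*

*Proof.* Inequality (2.1) gives $w_n/t_n\to-Aq$, which proves the last inclusion. If $q\neq0$, $w_n\in G(t_n^mu_n)$, and $w_n/t_n\to-Aq$, then (2.1) holds with $q_n=q$. This proves the last assertion.

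If $t_n^mu_n\in S_r(t_nq_n)$, with $t_n\to0^+$ and $(q_n,u_n)\to(q,u)$, then $w_n:=-t_nAq_n-r(t_nq_n,t_n^mu_n)$ lies in $G(t_n^mu_n)$ and satisfies (2.1). Hence, $D^mS_r(q)\subset T^m(q)$.

Conversely, let $u\in T^m(q)$. If $q_n=0$ infinitely often, then $w_n=0$ for those $n$, and $u\in D^mS_r(q)$ for every $r$. Otherwise, put $p_n:=t_nq_n$ and pass to a subsequence with $p_n\in U$, $0<\|p_{n+1}\|\le\|p_n\|/4$, and $\sum\varepsilon_n<+\infty$. Let

$$\theta_n:=\chi_{p_n}\prod_{i<n}(1-\chi_{p_i}).$$

By (1.2), $\theta_n(p_n)=1$, $\theta_n(p_j)=0$ for $j\ne n$, and $\|\theta_n'\|\le2c/\|p_n\|$. Therefore, the series $r(p,x):=-\sum_n\theta_n(p)(w_n+Ap_n)$ converges in $\mathcal R$, and $t_n^mu_n\in S_r(p_n)$ for all $n$. ■

EXAMPLE 2.1 (the estimate is sharper than (1.1)) Let $P=X=\mathbb R$, $Z=\mathbb R^2$, $G(x)=(|x|^{2/m},0)$, and $Ap=(0,p)$. Then $D^mH(0)=\mathbb R$. For $\varepsilon_n<1$, (2.1) forces $q_n=0$ and $u_n=0$. So $T^m(0)=\{0\}$, and (1.1) is strict at $q=0$ for every remainder.

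EXAMPLE 2.2 (the two sets may differ) Let $P=X=Z=\mathbb R$, $G(x)=|x|^{1/m}$, and $A=0$. Then $T^m(1)=\{0\}$, but $f=w+t^2$ shows that $0$ is removable for $q=1$. Accordingly, $D^mS_r(1)=\emptyset$ for $r=p^2$.

We say that $A$ has *finite corank* if $\operatorname{Im}A$ is closed and of finite codimension. Two extreme cases are easy to compute.

PROPOSITION 2.2 (i) *If $A$ is onto, then $E^m(q)=D^mH(-Aq)$ for all $q$.*

(ii) *If $A$ does not have finite corank, then $E^m(q)=\emptyset$ for $q\ne0$, and $E^m(0)$ is the contingent cone to $H(0)$ at $0$.*

*Proof.* (i) Here $u$ is removable exactly when some $\Omega_\delta(q,u)$ is empty, i.e., when $u\notin D^mH(-Aq)$.

(ii) There is a discontinuous linear functional $\phi$ on $Z$ vanishing on $\operatorname{Im}A$. If $\operatorname{Im}A$ is not closed, take one which does not vanish on its closure. Otherwise, lift one from the infinite dimensional quotient. The convex set $\{\phi>0\}$ is dense in $Z$.

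Let $\Psi$ be a continuous map from a metric space to $Z$, and let $\eta$ be a positive continuous function on that space. The open sets $\{\|z-\Psi\|<\eta\}$, with $\phi(z)>0$, form a cover. Averaging the points $z$ by a subordinate locally finite partition of unity, we get a continuous $\tilde\Psi$ with

$$\|\tilde\Psi-\Psi\|<\eta,\qquad\phi\circ\tilde\Psi>0.\tag{2.3}$$

Take $\Psi=w$ and $\eta=t(t\|q\|+\|w\|)$. It follows that $u$ is removable if $q\ne0$, or if some $\Omega_\delta(q,u)$ has no point with $w=0$. In the remaining case, $q=0$ and every $\Omega_\delta(0,u)$ has a point with $w=0$, which means that $u$ lies in the contingent cone. At such points (2.2) forces $f=0$, so $u$ is not removable. ■

## 3. Implicit multifunction theorems

We begin with the upper estimate. The next lemma makes an equation affine near a point with $p\neq0$, at a small cost in $\mathcal R$.

LEMMA 3.1 *For each finite dimensional subspace $P_0\subset P$, there is $K_0>0$ with the following property. Let $F(p,x)=g(x)+Ap+r(p,x)$, where $g:V\to Z$ is continuous and $r\in\mathcal R$. Let $(a,b)\in U\times V$ with $a\in P_0\setminus\{0\}$, and let $\varepsilon>0$. Suppose $B:P_0\to Z$ and $C:X\to Z$ are bounded linear maps with $\|B-F_p(a,b)|_{P_0}\|\le\varepsilon$. Then there is $r_1\in\mathcal R$ with $\|r_1\|\le K_0\varepsilon$ such that*

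$$(F+r_1)(p,x)=F(a,b)+B(p-a)+C(x-b)$$

*for all $(p,x)\in P_0\times X$ near $(a,b)$.*

*Proof.* Fix a bounded projection $\Lambda$ of $P$ onto $P_0$ and a smooth $\alpha:P_0\to[0,1]$, equal to $1$ near $0$ and supported in the open unit ball. For $p\in P_0\cap U$, set

$$\Delta(p,x):=F(a,b)+B(p-a)+C(x-b)-F(p,x).$$

Choose $s\in(0,\|a\|)$ such that $\Delta$ is defined and $\|\Delta_p\|\le2\varepsilon$ within distance $s$ of $(a,b)$. Since $\Delta(a,b)=0$, there is $s'\in(0,s]$ with $\|\Delta(a,x)\|\le\varepsilon s$ for $\|x-b\|\le s'$. Hence, $\|\Delta(p,x)\|\le3\varepsilon s$ for these $x$ and $\|p-a\|\le s$.

Take a continuous $\beta:X\to[0,1]$, equal to $1$ near $b$ and supported in $\{\|x-b\|<s'\}$. The map

$$r_1(p,x):=\alpha\big((\Lambda p-a)/s\big)\,\beta(x)\,\Delta(\Lambda p,x),$$

extended by zero, vanishes near $p=0$. It has the required properties with $K_0=1+\|\Lambda\|(2+3\sup\|\alpha'\|)$. ■

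THEOREM 3.1 (generic exactness) *Let $\dim Z<+\infty$, let $P$ and $X$ be separable, and let one of the following conditions hold:*

(a) *$\dim P\ge\dim Z$;*

(b) *$G$ is single-valued and continuous, and $\dim P+\dim X\ge\dim Z$;*

(c) *$X=Z=\mathbb R^k$ and $G=g+N$ on $V$, where $g$ is continuous and $N$ is maximal monotone on $\mathbb R^k$.*

*Then, for a generic $r\in\mathcal R$, one has $D^mS_r(q)=T^m(q)$ for all $q\in P$. In particular,*

$$D^mS_r(q)=D^mH(-Aq)\quad\text{for all }q\ne0.$$

*Proof.* Write $G=g+N$ in all cases, with $g=0$ in (a) and $N\equiv\{0\}$ in (b). Fix $u\in T^m(q)$ and $\delta>0$, and let

$$\mathcal O:=\{r\in\mathcal R:\operatorname{gr}S_r\cap W_\delta(q,u)\neq\emptyset\}.$$

It suffices to show that $\mathcal O$ has dense interior. Indeed, we can then intersect these interiors over $\delta=1/j$ and over a countable dense subset of $\operatorname{gr}T^m$. For $r$ in the intersection, the closed set $\operatorname{gr}D^mS_r\subset\operatorname{gr}T^m$ contains that dense subset.

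Take sequences as in (2.1). If $q_n=0$ infinitely often, then $\mathcal O=\mathcal R$. Otherwise, let $r\in\mathcal R$ and $\varepsilon>0$. For large $n$, the point $(a,b):=(t_nq_n,t_n^mu_n)$ lies in $W_\delta(q,u)\cap(U\times V)$, $a\neq0$, and $y_0:=w_n+Aa+r(a,b)$ satisfies $\|y_0\|\le\varepsilon\|a\|$. Put

$$r_0:=r-\chi_ay_0,\qquad F(p,x):=g(x)+Ap+r_0(p,x).\tag{3.1}$$

Then $\|r_0-r\|\le c\varepsilon$ and $0\in F(a,b)+N(b)$.

We now choose a finite dimensional $P_0\ni a$, a linear $B$ within $\varepsilon/K_0$ of $F_p(a,b)|_{P_0}$, a bounded linear $C$, and a continuous $J:Z\to P_0\times X$ with $J(0)=(a,b)$ such that

$$y\in F(a,b)+B(p-a)+C(x-b)+N(x)\quad\text{for }(p,x)=J(y).\tag{3.2}$$

In case (a), take $\dim P_0\ge\dim Z$, $B$ onto, $C=0$, and $J(y)=(a+B^+y,b)$, where $B^+$ is a linear right inverse of $B$.

In case (b), take $\dim P_0+\dim X\ge\dim Z$ and $B$ of maximal rank. Then $C$ can be chosen so that $(p,x)\mapsto Bp+Cx$ is onto. Let $J-(a,b)$ be a linear right inverse of this map.

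In case (c), take $P_0=\mathbb Ra$, $B=F_p(a,b)|_{P_0}$, $C=I$, and $J(y)=(a,(I+N)^{-1}(y+b-F(a,b)))$. By Minty's theorem, $(I+N)^{-1}$ is everywhere defined, single-valued, and continuous.

By Lemma 3.1 and (3.2), there are $r_1\in\mathcal R$ with $\|r_1\|\le\varepsilon$ and $s>0$ such that

$$J(y)\in W_\delta(q,u)\cap(U\times V)\quad\text{and}\quad y\in M_{r_0+r_1}(J(y))\qquad\text{for all }y\in sB_Z.$$

If $r'\in\mathcal R$ is small enough, the continuous map $y\mapsto-r'(J(y))$ sends $sB_Z$ into itself. By Brouwer's theorem it has a fixed point $y$, and then $0\in M_{r_0+r_1+r'}(J(y))$. Thus, $r_0+r_1$ is an interior point of $\mathcal O$ within $(c+1)\varepsilon$ of $r$. ■

One generic set serves for all integer orders $m$ at once. Case (c) includes variational inequalities over arbitrary closed convex subsets of $\mathbb R^k$. By Example 2.2, "generic" cannot be replaced by "every".

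PROPOSITION 3.1 *Let $P,X,Z$ be finite dimensional and let $G$ be single-valued and continuous.*

(i) *If $\dim P+\dim X<\dim Z$, then, for a generic $r$, $S_r(p)=\emptyset$ for all $p\ne0$.*

(ii) *If $A$ is not onto, then a generic $r$ has the following property. For all $q\neq0$, $u\in T^m(q)$, and $\delta,\kappa>0$, there is $(a,b)\in W_\delta(q,u)\cap(U\times V)$ with*

$$d((a,b),\operatorname{gr}S_r)>\kappa\|M_r(a,b)\|.\tag{3.3}$$

*Proof.* (i) Countably many compact sets $Q$ exhaust $(U\setminus\{0\})\times V$. For each of them, the set of $r$ with $0\notin M_r(Q)$ is open, and we show that it is dense.

Take a smooth $\zeta$ with compact support in $(U\setminus\{0\})\times V$ and $\zeta=1$ on $Q$. Mollifying $M_r$ gives a smooth $\tilde M$ such that $\tilde M-M_r$ and its $p$-derivative are arbitrarily small on the support of $\zeta$. As $\tilde M(Q)$ has measure zero, there are arbitrarily small $y\notin\tilde M(Q)$. The remainder $r+\zeta(\tilde M-y-M_r)$ is close to $r$ and gives no solution in $Q$.

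(ii) By separability, it suffices to show, for fixed $q,u,\delta,\kappa$, that the set of $r$ admitting such a point has dense interior. Given $r$ and $\varepsilon>0$, choose $(a,b)$ and $r_0$ as in (3.1), with $g=G$, and so that also $\|r_p(a,b)\|\le\varepsilon$. Note that $(r_0)_p(a,b)=r_p(a,b)$.

Lemma 3.1, with $P_0=P$, $B=A$, and $C=0$, gives $r_1$ with $\|r_1\|\le K_0\varepsilon$ and $M_{r_0+r_1}(p,x)=A(p-a)$ on a ball about $(a,b)$ of some radius $s\le\|a\|/2$. Take $y\notin\operatorname{Im}A$ with $\|y\|<\min\{\varepsilon\|a\|,s/\kappa\}$, and put $r_2:=r_0+r_1+\chi_ay$.

Then $\|r_2-r\|\le(2c+K_0)\varepsilon$ and $M_{r_2}(a,b)=y$, while $\|M_{r_2}\|\ge d(y,\operatorname{Im}A)>0$ on that ball. Hence, (3.3) holds for all remainders near $r_2$. ■

In case (i), the conclusion of Theorem 3.1 fails as soon as $T^m(q)\neq\emptyset$ for some $q\neq0$. For $m=1$, part (ii) says that $M_r$ is not metrically subregular in the direction $(q,u)$.

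We turn to the lower estimate. When $A$ has finite corank, $\Pi$ denotes a bounded projection of $Z$ onto $\operatorname{Im}A$. By the theorem of Bartle and Graves (1952), there are $\kappa>0$ and a continuous $\sigma:\operatorname{Im}A\to P$ with

$$A\sigma(y)=y,\qquad\|\sigma(y)\|\le\kappa\|y\|.$$

If $\dim Z<+\infty$, we take $\sigma$ linear, and $P$ need not be complete.

LEMMA 3.2 *Let $A$ have finite corank, $r\in\mathcal R$, and $q\in P$. For some $\gamma>0$, there is a continuous map $f$ from*

$$\Omega^*:=\{(t,x,w)\in(0,\gamma)\times\operatorname{gr}G:\ \|x\|<t^{m/2},\ \|w+tAq\|<\gamma t\}$$

*to $Z$ which satisfies (2.2) and has the following property. If $u\notin D^mS_r(q)$, then, for small $\delta$, one has $\Omega_\delta(q,u)\subset\Omega^*$ and $f(\Omega_\delta(q,u))\cap\operatorname{Im}A=\emptyset$.*

*Proof.* Let $\lambda(t)$ be the supremum of $\|r_p\|$ on

$$Q_t:=\{(p,x):\|p\|\le t(\|q\|+1),\ \|x\|\le t^{m/2}\},$$

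so that $\lambda(t)\to0$ as $t\to0^+$. Put $L:=\kappa\|\Pi\|$ and choose $\gamma$ with

$$Q_\gamma\subset U\times V,\qquad2L\lambda(\gamma)\le1,\qquad2L(\gamma+\lambda(\gamma)\|q\|)\le1.$$

For $\xi=(t,x,w)\in\Omega^*$, define

$$\Phi(p):=\Pi(w+Ap+r(p,x)),\qquad p_0:=tq,\qquad p_{j+1}:=p_j-\sigma(\Phi(p_j)).$$

Then $\Phi(p_{j+1})=\Pi(r(p_{j+1},x)-r(p_j,x))$. By induction, $\|\Phi(p_j)\|\le2^{-j}\|\Phi(p_0)\|$ and

$$\|p_j-tq\|\le2\kappa\|\Phi(p_0)\|\le2L\big(\|w+tAq\|+\lambda(t)t\|q\|\big)\le t.\tag{3.4}$$

The differences $p_j-tq$ lie in a complete subspace of $P$ and depend continuously on $\xi$. So $p_j$ converges uniformly to a continuous map $p(\xi)$, which satisfies (3.4) and $\Phi(p(\xi))=0$.

Set $f(\xi):=w+r(p(\xi),x)$. Since $\|f(\xi)-w\|\le\lambda(t)\|p(\xi)\|$, (3.4) yields (2.2). If $f(\xi)\in\operatorname{Im}A$, then $f(\xi)+Ap(\xi)=\Phi(p(\xi))=0$, and so $(p(\xi),x)\in\operatorname{gr}S_r$.

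Finally, let $u\notin D^mS_r(q)$, so that $\operatorname{gr}S_r$ misses some $W_{\delta_0}(q,u)$. For small $\delta$, we have $\Omega_\delta(q,u)\subset\Omega^*$, and (3.4) gives $(p(\xi),x)\in W_{\delta_0}(q,u)$ for all $\xi\in\Omega_\delta(q,u)$. Hence, $f(\xi)\notin\operatorname{Im}A$ for these $\xi$. ■

For the converse, a continuous perturbation has to be replaced by one with a small derivative in the parameter. Call a map $\rho$ on $\mathbb R\times V$ *admissible* if it vanishes for $t\le0$ and its partial derivative $\rho_t$ is bounded and continuous.

LEMMA 3.3 *Let $A$ have finite corank and let $G$ be single-valued and continuous. Let $\Omega\subset(0,+\infty)\times V$ be open, and let $f:\Omega\to Z$ be continuous with $\|f(t,x)-G(x)\|\le\varepsilon(t)t$, where $\varepsilon(t)\to0$ as $t\to0^+$. Then there is an admissible $\rho$ with values in $\ker\Pi$ such that, for all $(t,x)\in\Omega$ with $t$ small,*

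$$G(x)+\rho(t,x)\in\operatorname{Im}A\iff f(t,x)\in\operatorname{Im}A.$$

*Proof.* Fix a basis of $\ker\Pi$, and let $g$ and $h$ be corresponding coordinates of $(I-\Pi)G$ and $(I-\Pi)f$. After multiplying $\varepsilon$ by a constant, $|h-g|\le\varepsilon(t)t$. It is enough to find a real admissible $\rho$ such that $g+\rho$ has the same sign as $h$, zero included, for small $t$.

First, let $O\subset(0,+\infty)\times V$ be open. Let $I_j$ run through the nondegenerate compact subintervals of $(0,+\infty)$ with rational ends. Take smooth $\alpha_j\ge0$, positive exactly on the interior of $I_j$, with $\alpha_j+|\alpha_j'|\le2^{-j}$. Let $\beta_j(x)$ be the smaller of $1$ and the distance from $I_j\times\{x\}$ to the complement of $O$ in $\mathbb R\times X$. Then $\beta_j$ is continuous, and it is positive exactly when $I_j\times\{x\}\subset O$. Therefore,

$$\psi_O(t,x):=\sum_j\alpha_j(t)\beta_j(x)$$

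is admissible, nonnegative, and positive exactly on $O$.

Next, choose a continuous nondecreasing $\nu:[0,+\infty)\to[0,1]$, vanishing exactly at $0$, with $\nu(t/2)\ge8\varepsilon(t)$ for small $t$. Then $\eta(t):=\int_0^t\nu(s)\,ds\ge4\varepsilon(t)t$ for small $t$. Put

$$\rho_0(t,x):=\big[\chi(|g(x)|/\eta(t))-1\big]g(x)\quad\text{for }t>0,$$

and $\rho_0:=0$ for $t\le0$. For $t>0$, we have $|\rho_0|\le\eta(t)/2\le t\nu(t)$ and $|(\rho_0)_t|\le c\nu(t)/4$. So $\rho_0$ is admissible.

With $\rho:=\rho_0+\psi_{\{h>0\}}-\psi_{\{h<0\}}$, we get

$$g+\rho=\chi(|g|/\eta)\,g+\big(\psi_{\{h>0\}}-\psi_{\{h<0\}}\big).$$

The second summand has the sign of $h$. If the first one is nonzero and $t$ is small, then $|g|>\eta/4\ge|h-g|$, so it also has the sign of $h$. ■

THEOREM 3.2 (best lower estimate) *For all $r\in\mathcal R$ and $q\in P$, one has $E^m(q)\subset D^mS_r(q)$. If $G$ is single-valued and continuous, then*

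$$\bigcap_{r\in\mathcal R}D^mS_r(q)=E^m(q).$$

*For such $G$, the equality $D^mS_r(q)=D^mH(-Aq)$ therefore holds for every remainder if and only if no point of $D^mH(-Aq)$ is removable for $q$.*

*Proof.* The inclusion follows from Lemma 3.2 if $A$ has finite corank. Otherwise, it follows from Proposition 2.2(ii), since $S_r(0)=H(0)$. Now let $G$ be single-valued and continuous, and let $u$ be removable for $q$ by means of $\delta$, $f$, and $\varepsilon$. We construct $r$ with $u\notin D^mS_r(q)$.

*Case $q\ne0$.* Choose $\ell\in P^*$ with $\ell(q)=1$. For an admissible $\rho$, the map $r(p,x):=\rho(\ell(p),x)$ is a remainder. We claim that, for any $v\in X$,

$$v\in D^mS_r(q)\ \Longrightarrow\ \text{every }\Omega_{\delta'}(q,v)\text{ contains a point }(t,x)\text{ with }G(x)+\rho(t,x)\in\operatorname{Im}A.\tag{3.5}$$

Indeed, let $M_r(p_n,x_n)=0$ with $t_n\to0^+$, $p_n/t_n\to q$, and $x_n/t_n^m\to v$. Then $\ell(p_n)/t_n\to1$ and $G(x_n)/t_n\to-Aq$. So $(\ell(p_n),x_n)$ is such a point for large $n$.

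If $A$ has finite corank, Lemma 3.3 and (3.5) give the required remainder. If not, (2.3) provides continuous maps $G_j$ with $\|G_j-G\|<4^{-j}$ and $\phi\circ G_j>0$. Put

$$\rho(t,x):=\sum_{j\ge1}\big[\chi(2^jt)-\chi(2^{j-1}t)\big]\,(G_j(x)-G(x)).$$

The $t$-derivative of the $j$th term is bounded by $2^{1-j}c$, so $\rho$ is admissible. For $0<t\le1/4$, $G+\rho$ is a finite convex combination of the $G_j$. Hence, $\phi(G+\rho)>0$, and (3.5) gives $D^mS_r(q)=\emptyset$.

*Case $q=0$.* By (2.2), $G$ has no zero on $\Omega_\delta(0,u)$. In particular, $u\neq0$. Decreasing $\delta$, we may assume $\varepsilon\le1/4$. Put $\tau(x):=(\|x\|/\|u\|)^{1/m}$ and

$$O_\delta:=\{x\in V\setminus\{0\}:(\tau(x),x)\in\Omega_\delta(0,u)\}.$$

On this open set, $e(x):=f(\tau(x),x)-G(x)$ satisfies $\|e(x)\|\le\varepsilon(\tau(x))\|G(x)\|$.

The Hahn–Banach theorem and a partition of unity give a norm-continuous map $x\mapsto z_x^*$ from $O_\delta$ to the closed unit ball of $Z^*$ with $z_x^*(G(x))>\frac34\|G(x)\|$. The closure of $O_{\delta/2}$ in $V\setminus\{0\}$ lies in $O_\delta$. So there is a continuous $\beta:V\setminus\{0\}\to[0,1]$, equal to $1$ on $O_{\delta/2}$ and supported in $O_\delta$. Define

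$$r(p,x):=\beta(x)\,\chi\!\left(-\frac{z_x^*(Ap)}{\|G(x)\|}\right)e(x)\quad\text{for }x\in O_\delta,$$

and $r:=0$ elsewhere. Then $r(0,\cdot)=0$, and $r_p$ is continuous where $x\ne0$. On $O_\delta$ we have $\|r_p(p,x)\|\le c\|A\|\varepsilon(\tau(x))$, which is bounded and tends to $0$ as $x\to0$. Thus, $r\in\mathcal R$.

Suppose $M_r(p_n,x_n)=0$ with $t_n\to0^+$, $p_n/t_n\to0$, and $x_n/t_n^m\to u$. Then $\tau(x_n)/t_n\to1$ and $G(x_n)=o(t_n)$, so $x_n\in O_{\delta/2}$ for large $n$. From $-Ap_n=G(x_n)+r(p_n,x_n)$ and $\|r(p_n,x_n)\|\le\frac14\|G(x_n)\|$, we obtain $-z^*_{x_n}(Ap_n)\ge\frac12\|G(x_n)\|$. Hence, $r(p_n,x_n)=e(x_n)$ and $f(\tau(x_n),x_n)=-Ap_n\in\operatorname{Im}A$, a contradiction.

The last assertion now follows from Proposition 2.1. ■

By Proposition 2.2(i), Theorem 3.2 contains the case of a surjective $A$, for every order and every $G$. We next describe what happens between the two estimates.

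THEOREM 3.3 (intermediate sets) *Let $X$ be separable, $A$ have finite corank, $G$ be single-valued and continuous, and $q\ne0$. If $r\in\mathcal R$ and $K$ is a closed set with $D^mS_r(q)\subset K\subset T^m(q)$, then $K=D^mS_{\tilde r}(q)$ for some $\tilde r\in\mathcal R$. If $T^m(q)$ is finite, the sets $D^mS_r(q)$, $r\in\mathcal R$, are exactly the sets between $E^m(q)$ and $T^m(q)$.*

*Proof.* We may assume $K\neq\emptyset$. Take $f$ and $\Omega^*$ from Lemma 3.2, and $\ell\in P^*$ with $\ell(q)=1$.

For $v\in K$, there are $t_i\to0^+$ and $x_i$ with $x_i/t_i^m\to v$ and $G(x_i)/t_i\to-Aq$. The points $p_i:=t_iq-\sigma(\Pi G(x_i)+t_iAq)$ satisfy $Ap_i=-\Pi G(x_i)$ and $p_i/t_i\to q$, so $t_i$ can be replaced by $\ell(p_i)$. Apply this to each term of a sequence $(v_n)\subset K$ whose set of cluster points is $K$. We obtain $(p_n,x_n)$ such that, with $t_n:=\ell(p_n)$,

$$(t_n,x_n)\in\Omega^*\cap\Omega_{1/n}(q,v_n),\qquad\|p_n/t_n-q\|<1/n,\qquad Ap_n+\Pi G(x_n)=0.$$

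The set $\Gamma$ of the points $(t_n,x_n)$ is closed in $\Omega^*$, and $(I-\Pi)f(t_n,x_n)=o(t_n)$. Choose a continuous $\theta:\Omega^*\to[0,1]$ vanishing exactly on $\Gamma$. We take it equal to $1$ outside neighborhoods of these points so small that $(1-\theta)(I-\Pi)f=o(t)$ uniformly.

Apply Lemma 3.3 to $\Pi f+\theta(I-\Pi)f$, and put $\tilde r(p,x):=\rho(\ell(p),x)$. For large $n$, the vector $M_{\tilde r}(p_n,x_n)$ lies in both $\operatorname{Im}A$ and $\ker\Pi$, so it is zero. Hence, $K\subset D^mS_{\tilde r}(q)$. If $u\notin K$, then, for small $\delta$, the set $\Omega_\delta(q,u)\subset\Omega^*$ misses both $\Gamma$ and $f^{-1}(\operatorname{Im}A)$. By (3.5), $u\notin D^mS_{\tilde r}(q)$.

If $T^m(q)$ is finite, the sets $\Omega_\delta(q,u)$, $u\in T^m(q)\setminus E^m(q)$, are disjoint for small $\delta$. Applying Lemma 3.3 to the removing maps on their union, and then (3.5), gives $r$ with $D^mS_r(q)=E^m(q)$. The first assertion completes the proof. ■

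## 4. Applications

### 4.1. Hölder calmness of solution maps

Let $P$ and $X$ be finite dimensional. In the terminology of Anh and Khanh (2014), $S_r$ is locally pseudo-Hölder calm of order $m$ at the origin if $\|x\|\le\lambda\|p\|^m$ for some $\lambda>0$ and all $(p,x)\in\operatorname{gr}S_r$ near the origin. This is equivalent to $D^mS_r(0)=\{0\}$ (Kruger et al., 2022, Corollary 3.9). Proposition 2.1 and Theorem 3.1 thus give the following.

COROLLARY 4.1 *Let $P$ and $X$ be finite dimensional. All the maps $S_r$ are locally pseudo-Hölder calm of order $m$ at the origin if and only if $T^m(0)=\{0\}$. If $T^m(0)\ne\{0\}$ and the assumptions of Theorem 3.1 hold, this property fails for a generic $r$.*

In Example 2.1 this criterion is satisfied, although $H$ itself is not calm in this sense.

### 4.2. Directionally differentiable equations

Let $X=\mathbb R^k$, $\dim Z<+\infty$, and let $G$ be single-valued and continuous. Assume that

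$$t^{-1}G(t^mv)\to G_0(v)\quad\text{as }t\to0^+,\ \text{uniformly on bounded sets}.\tag{4.1}$$

Then $G_0$ is continuous, $G_0(\lambda^mv)=\lambda G_0(v)$ for $\lambda>0$, and $D^mH=G_0^{-1}$. Let $\pi:Z\to\mathbb R^d$ be linear and onto, with kernel $\operatorname{Im}A$. Put $Y_0:=X$, and $Y_u:=u+u^\perp$ for $u\ne0$.

We use the following result of Coffman and Lebl (2019, Theorem 4.1). Let $u$ be an isolated zero of a continuous map $g$ from an open subset of a Euclidean space to $\mathbb R^d$. Suppose the restriction of $g$ to a small sphere about $u$ is null-homotopic in $\mathbb R^d\setminus\{0\}$. Then there is a continuous homotopy $h(s,\cdot)$, $s\in[0,1]$, with $h(0,\cdot)=g$, which coincides with $g$ outside an arbitrarily small ball about $u$ and has no zero in that ball for $s>0$.

THEOREM 4.1 *In the above setting, let $q\ne0$, $G_0(u)=-Aq$, $d\ge1$, and $\dim Y_u\ge1$. Suppose $u$ is an isolated zero of $\pi G_0|_{Y_u}$. Then $u\in D^mS_r(q)$ for every $r\in\mathcal R$ if and only if the restriction of $\pi G_0$ to a small sphere about $u$ in $Y_u$ is not null-homotopic in $\mathbb R^d\setminus\{0\}$.*

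*Proof.* By Theorem 3.2, we have to show that $u$ is removable exactly when this restriction is null-homotopic.

Let $f$ remove $u$. By (4.1), its domain contains $(t,t^mv)$ for all small $t$ and all $v$ in a fixed ball about $u$. On this ball, the maps $v\mapsto t^{-1}\pi f(t,t^mv)$ have no zeros and converge uniformly to $\pi G_0$. On a small sphere in $Y_u$, they are null-homotopic and, for small $t$, homotopic to $\pi G_0$ in $\mathbb R^d\setminus\{0\}$.

Conversely, let $h$ be the above homotopy for $\pi G_0|_{Y_u}$. If $u\ne0$, extend it to a neighborhood of $u$ in $X$ by $h(s,\lambda^my):=\lambda h(s,y)$ for $y\in Y_u$ and $\lambda$ near $1$. With a linear right inverse $\pi^+$ of $\pi$, put

$$f(t,t^mv):=G(t^mv)+\pi^+\big(t\,h(t,v)-\pi G(t^mv)\big).$$

For $v$ near $u$, we have $\pi f=t\,h(t,v)\neq0$ and $f-G=o(t)$ uniformly. So $u$ is removable. ■

For square systems, let $\operatorname{ind}(u)$ be the Brouwer index of $u$ as an isolated zero of $G_0-G_0(u)$.

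COROLLARY 4.2 *Let $X=Z=\mathbb R^k$, let $G$ be single-valued and continuous, and let (4.1) hold with all fibers of $G_0$ discrete.*

(i) *If $P=\mathbb R$ and $q\ne0$, the sets $D^mS_r(q)$, $r\in\mathcal R$, are exactly the subsets of $G_0^{-1}(-Aq)$ which contain all its points of nonzero index.*

(ii) *The equality $D^mS_r(q)=D^mH(-Aq)$ holds for all choices of $P,A,r,q$ if and only if $\operatorname{ind}(u)\ne0$ for every $u\in X$.*

*Proof.* By homogeneity, $G_0^{-1}(0)=\{0\}$ and $G_0$ is proper. So its fibers are finite.

(i) By Theorem 3.3, it suffices to show that a point $u\in G_0^{-1}(-Aq)$ is removable exactly when $\operatorname{ind}(u)=0$. If $A=0$, then $u=0$, and this follows from Theorem 4.1 and Hopf's degree theorem. If $A\ne0$ and $k=1$, then $u$ is not removable by Proposition 2.2(i), and $\operatorname{ind}(u)=\pm1$ by homogeneity.

Let $A\ne0$ and $k\ge2$. Choose $\zeta\in Z^*$ with $\zeta(-Aq)=1$. In the coordinates $(\zeta,\pi)$ on $Z$, for $y\in Y_u$ and $\lambda$ near $1$,

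$$G_0(\lambda^my)+Aq=(\lambda\,\zeta G_0(y)-1,\ \lambda\,\pi G_0(y)).$$

Since $\zeta G_0(u)=1$, discreteness of the fiber implies that $u$ is an isolated zero of $\pi G_0|_{Y_u}$. The linear homotopy from the displayed map to $(\lambda-1,\pi G_0(y))$ has no zero near $(1,u)$ other than $(1,u)$. Hence, $\operatorname{ind}(u)$ equals, up to sign, the index of $\pi G_0|_{Y_u}$ at $u$. Theorem 4.1 and Hopf's theorem apply again.

(ii) For necessity, use (i) with $Ap=-pG_0(u)$ and $q=1$. For sufficiency, note that the continuous maps $v\mapsto t^{-1}M_r(tq,t^mv)$ converge locally uniformly to $G_0+Aq$. By the stability of the degree, they have zeros arbitrarily near each point of $G_0^{-1}(-Aq)$ for small $t$. ■

With more parameters, equality can hold for every remainder although the index vanishes.

EXAMPLE 4.1 (differentiability in $p$ is essential) Let $P=\mathbb R^2$ and $X=Z=\mathbb R^4$, and let $\omega:\mathbb S^3\to\mathbb S^2$ be continuous with Hopf invariant $2$. Put

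$$G(x)=(\|x\|^{1/m}\omega(x/\|x\|),\,0),\qquad G(0)=0,\qquad Ap=(0,0,0,p_1).$$

Here $A$ is not onto, and $G_0=G$ has index zero at the origin. The set $D^mH(-Aq)$ is $\{0\}$ if $q_1=0$ and is empty otherwise. Since $\omega$ is not null-homotopic, Theorem 4.1 gives $D^mS_r(q)=D^mH(-Aq)$ for all $r$ and all $q\neq0$. For $q=0$ the equality is trivial.

Now regard $G(x)+Ap$ as a map of $(x,p_1)\in\mathbb R^5$. On a sphere about its only zero, it represents the suspension of $\omega$, which is trivial in $\pi_4(\mathbb S^3)=\mathbb Z_2$. Let $h$ be the Coffman–Lebl homotopy for this map. Define

$$M(p,x):=p_2\,h(p_2,\ x/p_2^m,\ p_1/p_2)\quad\text{for }0<p_2\le1,$$

and $M(p,x):=G(x)+Ap$ for $p_2\le0$. Then $M$ is continuous and differs from $G(x)+Ap$ by $o(\|p\|)$, but it has no zero with $p_2>0$. So the inclusion $E^m(q)\subset D^mS_r(q)$ does not extend to merely continuous remainders.
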